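# Lower Bounds for Inference in Semi-Markov Conditional Random Fields with High-order Dependencies

Claude

*Autonomous unpublished manuscript*

## Abstract

The forward and Viterbi algorithms for high-order semi-Markov conditional random fields keep one state for each prefix of a label pattern. For a fixed number of labels they use $O(TLN)$ operations, where $T$ is the sequence length, $L$ is the maximum segment length, and $N$ is the number of prefixes. We prove that this is optimal up to a constant factor for *every* pattern set, among programs that use only $(+,\times)$ or $(\max,+)$. The bound is unconditional. It requires at least two labels, $L\ge3$, position-dependent scores, and $T\ge 3kL$, where $k$ is the maximum pattern length.

We then consider unrestricted algorithms and constant $L$, assuming that formula satisfiability admits no exponential speedup over exhaustive search. We show that no polynomial improvement over $TN$ is possible, even with two labels, one pattern and $L=2$. For $L\ge7$ and position-dependent scores, high-precision computation of the partition function cannot be polynomially improved even on a constant fraction of all pattern sets.

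**Keywords:** semi-Markov conditional random field, high-order feature, lower bound, dynamic programming, average-case complexity

## 1. Introduction

A semi-Markov conditional random field (semi-CRF) defines a distribution over the ways of cutting a sequence into labeled segments (Sarawagi and Cohen, 2004). Cuong et al. (2014) added high-order features, which respond to a pattern of consecutive segment labels such as *author+ year+ title+*. Their algorithms remember only the longest pattern prefix that has just been read, so their cost is polynomial in the order of the model.

With a fixed label set, this cost is the product of the sequence length $T$, the maximum segment length $L$, and the number $N$ of distinct pattern prefixes. The product can be much larger than the input. For example, a model with one pattern of length $k$ has $O(TL)$ scores, while the forward algorithm uses about $TLk$ operations. One might hope to close this gap, at least for repetitive patterns or for typical ones.

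In this paper, we give three lower bounds that limit such improvements. They are summarized in Table 1.

| | Pattern sets | Algorithms | Task | Segment length | Bound |
|---|---|---|---|---|---|
| Theorem 1 | every set | semiring programs | partition function, best score | any $L\ge3$ | $TLN/180$ |
| Theorem 2 | worst case | all | decoding, rough estimate of $\ln Z$ | fixed $L\ge2$ | $(TMk)^{1-o(1)}$ |
| Theorem 3 | any constant fraction | all | $\ln Z$ to high precision | fixed $L\ge7$ | $(TMk)^{1-o(1)}$ |

*Table 1: Lower bounds for $M$ patterns of length at most $k$, so that $N\le Mk$. Theorem 1 needs at least two labels and $T\ge3kL$. Theorems 2 and 3 assume the Formula-SAT hypothesis of Section 3.1. Theorems 1 and 3 use pattern scores that depend on the position.*

The first result determines the cost of dynamic programming separately for each pattern set. Periodicity, shared suffixes and all other structure in the patterns save at most a constant factor. This is a property of segmentation: the same statement is false for high-order CRFs, where $L=1$ (Section 3.4).

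The other two results allow subtraction, Fourier transforms, fast matrix multiplication and pruning. Theorem 2 shows that two possible segment lengths already make decoding hard. Theorem 3 shows that the hardness of the partition function does not depend on specially designed patterns. To our knowledge, no lower bound beyond the input size has been published for this model.

## 2. A Lower Bound for Every Pattern Set

### 2.1 High-order Semi-CRFs

Let $\mathcal Y=\{0,\dots,n-1\}$ be the label set. A sequence of length $T$ has *boundaries* $0,\dots,T$. A *segment* $(u,v,y)$ goes from boundary $u$ to boundary $v$, where $1\le v-u\le L$, and has label $y$. A *segmentation* $\mathbf s$ is a chain of segments from $0$ to $T$. As in the formal model of Cuong et al. (2014), adjacent segments may have the same label.

Let $\mathcal Z$ be a set of $M\ge1$ label patterns with lengths between $2$ and $k$. A pattern $\mathbf z$ *occurs at* $v$ if it is the label sequence of $|\mathbf z|$ consecutive segments, the last of which ends at $v$. The observation and the feature weights determine real scores $w(u,v,y)$ and $w(\mathbf z,v)$, which we take as the input. Define

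$$
w(\mathbf s)=\sum_{(u,v,y)\in\mathbf s}w(u,v,y)+\sum_{(\mathbf z,v):\ \mathbf z\text{ occurs at }v}w(\mathbf z,v),\qquad Z=\sum_{\mathbf s}\exp w(\mathbf s).
$$

Decoding maximizes $w(\mathbf s)$. Cuong et al. allow a pattern score to depend on both ends of the last segment. Our model is a special case, so our lower bounds apply to theirs.

### 2.2 Notations

Let $N$ be the number of distinct nonempty prefixes of the patterns. The forward-state set of Cuong et al. has at most $N+n+1$ elements. Their recurrence has one term for each end position, segment length, state and label. Its factors can be tabulated by following suffixes, with one multiplication each. For fixed $n$, the forward and Viterbi algorithms thus use $O(TLN)$ operations.

A *semiring program* is a circuit of binary gates, of one of two kinds:

- A sum-product program has gates $+$ and $\times$. Its inputs are the exponentiated scores and positive constants.
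- A max-sum program has gates $\max$ and $+$. Its inputs are the scores and real constants.

The circuit may depend arbitrarily on $\mathcal Z$, $T$ and $L$, but it must be correct for all real scores. For a sum-product gate $g$, let $\mathrm{Mon}(g)$ be the set of monomials of its polynomial, with coefficients ignored.

**Theorem 1** *Let $n\ge2$, $L\ge3$ and $T\ge3kL$. For every pattern set $\mathcal Z$, every semiring program that computes $Z$ or $\max_{\mathbf s}w(\mathbf s)$ has at least $TLN/180$ gates.*

The proof selects a family of segmentations for each pattern and end position. Adding up the members of one family takes many gates, and no such gate can serve two families.

### 2.3 Routes and Witnesses

Rename the labels so that at least $N/2$ prefixes begin with a nonzero label. Fix an order on $\mathcal Z$, and say that a prefix is *owned* by the first pattern that begins with it. A pattern $\mathbf z$ then owns its $h_{\mathbf z}$ longest prefixes for some $h_{\mathbf z}\ge0$, and

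$$
\sum_{\mathbf z:\,z_1\ne0}h_{\mathbf z}\ge N/2. \tag{1}
$$

Let $q=\lfloor L/3\rfloor$. A boundary $t<T$ is *fast* if $t\equiv2\pmod 3$ and *slow* otherwise. A *route* is an unlabeled segmentation with three stages:

1. It visits consecutive slow boundaries $0,1,3,4,\dots$ up to some point.
2. It takes one segment of length less than $3q$, called the *switch*, to a fast boundary.
3. From each fast boundary $t$, it goes to $\min(t+3q,T)$.

A route is determined by its switch. Moreover, a chain from $0$ to $T$ made of segments of routes is itself a route, because it can reach $T$ only from a fast boundary and it has no choice after the first such boundary.

A *target* is a pair $o=(\mathbf z,v)$ with $z_1\ne0$, $h_{\mathbf z}\ge1$, and $v\ge kL$ a fast boundary. Let $\mathcal M_o$ be the set of all segmentations in which $\mathbf z$ occurs at $v$. A member of $\mathcal M_o$ is *clean* for $o$ if every segment outside this occurrence has label $0$. Equivalently, it has no more nonzero labels than $\mathbf z$. Each route through $v$ has at least $k$ segments before $v$, so it has exactly one clean labeling.

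For $0\le j<h_{\mathbf z}$ and $0\le i<2q$, consider the route whose switch ends at $v-3qj$ and starts at the $(i+1)$-th slow boundary before that point. Its number of segments up to $v$ is

$$c_v-(2q-1)j-i,$$

where $c_v$ depends only on $v$. This number takes $(2q-1)h_{\mathbf z}+1$ values. For each value, choose one such route and give it its clean labeling. The resulting segmentations form the set $\mathcal W_o$ of *witnesses*. They have two properties:

- **(W1)** Different witnesses have different numbers of segments up to $v$, and hence different switches.
- **(W2)** The switch belongs to the occurrence of $\mathbf z$, and the prefix of $\mathbf z$ that ends with the switch is owned by $\mathbf z$.

Appendix B gives an example.

### 2.4 Counting the Gates

We identify a segmentation with the product of the variables $\exp w(u,v,y)$ of its segments. A set $\mathcal A$ of monomials *distinguishes* a target $o$ if there is a monomial $B$ such that $B\mathcal A\subseteq\mathcal M_o$ and $B\mathcal A$ contains at least two witnesses of $o$. In Appendix A, we prove two facts:

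- No set distinguishes two different targets (Lemma 4).
- If some gate has monomial set $\mathcal M_o$, then at least $|\mathcal W_o|-1$ addition gates have monomial sets that distinguish $o$ (Lemma 5).

**Proof of Theorem 1.** Consider a program with $\Gamma$ gates. A sum-product program for $Z$ has exactly the monomials of $Z$.

The same holds for a max-sum program, once we replace $(\max,+)$ by $(+,\times)$ and its constants by $1$. Indeed, scaling the scores to infinity shows that its exponent vectors have the same convex hull as those of $Z$. The latter are $0/1$ vectors, so they are the vertices of this hull and its only integer points.

Now differentiate the circuit in reverse mode (Baur and Strassen, 1983) with respect to the variables $\exp w(\mathbf z,v)$, and then set these variables to $1$. This uses no subtraction and introduces at most one addition per wire. We obtain a sum-product circuit with at most $3\Gamma$ additions, which has a gate with monomial set $\mathcal M_o$ for every target $o$.

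We have $2q-1\ge L/5$. Since $T\ge3kL\ge18$, there are at least $\lfloor 2T/9\rfloor\ge T/6$ fast boundaries $v\ge kL$. By the two lemmas and (1),

$$
3\Gamma\ \ge\ \sum_o\bigl(|\mathcal W_o|-1\bigr)\ \ge\ \frac T6\cdot\frac L5\cdot\frac N2 .\qquad\blacksquare
$$

## 3. Lower Bounds for Unrestricted Algorithms

In this section, $n$ and $L$ are constants, and all patterns have the same length $k\le T$. The patterns are part of the input, and the scores are binary numbers with at most $p$ bits.

### 3.1 The Hypothesis

A *formula* is a tree of binary AND and OR gates with literals at its leaves. Its size is the number of leaves.

**Formula-SAT hypothesis.** *There is no $\gamma>0$ for which a bounded-error randomized algorithm decides satisfiability of formulas with $m$ variables and size $s$ in time $2^{(1-\gamma)m}s^{O(1)}$.*

Assumptions of this type were introduced by Abboud et al. (2016). Ours is implied by the corresponding assumption for CNF formulas of unbounded width. That assumption remains open after the recently reported refutations of the bounded-width exponential time hypotheses (MIT Hardness Group et al., 2026; Kundu et al., 2026).

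Fix $\kappa\in(0,1]$ and $\mu\ge0$. We say that an algorithm gives a *polynomial improvement at $(\kappa,\mu)$* if, for some $\gamma>0$, it runs in time $(TMk)^{1-\gamma}p^{O(1)}$ whenever

$$|\log_Tk-\kappa|\le\gamma\quad\text{and}\quad|\log_TM-\mu|\le\gamma. \tag{2}$$

Both reductions start from a formula $\varphi$ in which all $m$ variables appear, so $m\le s$. Given a number $m'$ between $m/2$ and $m$, put

$$
r=2^{\lfloor \kappa m'/(1+\kappa+\mu)\rfloor},\qquad M=2^{\lfloor \mu m'/(1+\kappa+\mu)\rfloor},\qquad 2^{m_a}=2^{m'}/(rM)\ge r .
$$

Write an assignment as $(a,b)$, where $a$ consists of the first $m_a$ variables. The sequence will consist of $J=2^{m_a}+2r$ *frames*: one for each $a$, and $r$ padding frames at each end. Each pattern will consist of $r$ *blocks* of length $\Delta=s^{O(1)}$. In both reductions,

$$k=r\Delta,\qquad T=\Theta(J\Delta),\qquad TMk\le2^{m'}s^{O(1)}. \tag{3}$$

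For any fixed $\theta>0$, we may assume $s\le2^{\theta m}$, since otherwise exhaustive search takes time $s^{O(1)}$. Taking $\theta$ small ensures (2) for large $m$. We may also decrease $\gamma$ so that writing an instance, which has $O(TM)$ entries, fits within the time bound. When $\mu=0$, both reductions use a single pattern.

### 3.2 Segments of Length at Most Two

**Theorem 2** *Assume the Formula-SAT hypothesis, and fix $\kappa\in(0,1]$ and $\mu\ge0$. No algorithm for decoding, or for estimating $\ln Z$ within additive error $T$, gives a polynomial improvement at $(\kappa,\mu)$. This holds even if all pattern scores are equal and independent of the position, in each of the following cases:*

*(a) There are two labels, and $L\ge2$.*

*(b) There are three labels, $L\ge3$, adjacent labels in each pattern differ, and the score of a segment is the sum of label scores at its individual positions.*

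Part (b) shows that the hardness requires neither duration features nor adjacent segments with equal labels.

We first translate $\varphi$ into a nondeterministic program with one integer register $x$. There are two kinds of instructions:

- $\mathrm{Step}(c,\lambda)$ may always leave $x$ unchanged. If $x=c$ and the literal $\lambda$ is true, it may instead set $x=c+1$.
- $\mathrm{Test}(c,c')$ aborts if $c<x<c'$.

Let $\mathrm{Free}(c,c')$ denote the sequence $\mathrm{Step}(c,\text{true}),\dots,\mathrm{Step}(c'-1,\text{true})$. If $\varphi_1,\varphi_2$ have sizes $d_1,d_2$ and $d=d_1+d_2$, define

$$
\begin{aligned}
\Pi(\lambda,c)&=\mathrm{Step}(c,\lambda),\\
\Pi(\varphi_1\wedge\varphi_2,c)&=\Pi(\varphi_1,c);\ \Pi(\varphi_2,c+d_1);\ \mathrm{Test}(c,c+d),\\
\Pi(\varphi_1\vee\varphi_2,c)&=\Pi(\varphi_1,c);\ \mathrm{Free}(c+d_1,c+d);\ \mathrm{Test}(c,c+d);\\
&\qquad \mathrm{Free}(c,c+d_1);\ \Pi(\varphi_2,c+d_1);\ \mathrm{Test}(c,c+d).
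\end{aligned}
$$

Since $d+2\le4d_1d_2$, the program $\Pi(\varphi,0)$ has at most $2s^2$ instructions. In the semi-CRF, the register will be the number of length-two segments used so far in an occurrence.

**Frames.** Take $m'=m$. A frame consists of a *header* of $s+3$ positions, one *cell* for each instruction of $\Pi(\varphi,0)$, and an *exit cell*. Each cell has $s+2$ positions, numbered $0,\dots,s+1$. The frame length is $\Delta=O(s^3)$.

A length-one segment with label $0$ is allowed everywhere. Table 2 lists the allowed segments with label $1$, and all other segments are forbidden. Padding frames are copies of the frame of an arbitrary $a$.

| Part | Positions of length-one segments | Length-two segment |
|---|---|---|
| Header | the first $s+2$ | none |
| $\mathrm{Step}(c,\lambda)$ | $0,\dots,s$ | on positions $c,c+1$, unless $\lambda$ is a false literal of $a$ |
| $\mathrm{Test}(c,c')$ | $0,\dots,c$ and $c',\dots,s$ | none |
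| Exit cell | $s$ | none |

*Table 2: Allowed segments with label 1 in the frame of $a$.*

**Patterns.** The block of $b$ has the same layout as a frame. Its header and exit cell contain only zeros. Each instruction cell contains $10^{s+1}$, except that a Step whose literal is a false literal of $b$ contains $0^{s+2}$.

Divide the $Mr$ assignments $b$ into $M$ groups of size $r$, and concatenate the blocks of each group. Change the first header to $1^{s+2}0$ and the last exit cell to $10^{s+1}$. This gives $M$ distinct patterns.

Appendix A.3 shows that some pattern has an occurrence made of allowed segments if and only if $\varphi$ is satisfiable, and completes the proof.

### 3.3 Random Patterns

Call an algorithm *correct on* an $M$-tuple of patterns if, for all $p$ and all $p$-bit scores, it returns $\ln Z$ within $2^{-p}$ with probability at least $2/3$.

**Theorem 3** *Assume the Formula-SAT hypothesis. Fix $n=2$, $L\ge7$, $\kappa\in(0,1]$, $\mu\ge0$ and $\rho>0$. No algorithm that gives a polynomial improvement at $(\kappa,\mu)$ is correct on at least a $\rho$ fraction of the tuples in $(\{0,1\}^k)^M$ for all sufficiently large $(T,M,k)$ satisfying (2).*

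The time bound is needed only on the tuples where the algorithm is correct, since we can stop it when the bound is exceeded.

A random pattern has no headers or cells that we could use. We therefore read its labels as elements of a finite field, and make the partition function evaluate a polynomial of low degree. Values of such a polynomial at random points determine its values at the points of interest.

**The polynomial.** Let $\mathbb F$ be a field of size $Q=2^e$. In $\varphi$, replace $\neg x$ by $1+x$, $x\wedge y$ by $xy$, and $x\vee y$ by $1+(1+x)(1+y)$. Multiply by $\prod_{i\le m}(1+\xi_ix_i)$, with independent uniform $\xi_i\in\mathbb F$, and call the resulting arithmetic formula $\psi$.

If $\varphi$ is unsatisfiable, then $\sum_{a,b}\psi(a,b)=0$. Otherwise, the sum is a nonzero polynomial of degree at most $m$ in the $\xi_i$, because the monomial of an inclusion-maximal satisfying assignment has coefficient $1$. It is then nonzero with probability at least $1-m/Q$.

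We use the following consequence of Brent (1974) and Ben-Or and Cleve (1992). An arithmetic formula of size $O(s)$ can be converted in polynomial time into a product of $D=s^{O(1)}$ matrices of size $3\times3$, whose $(1,3)$ entry equals the formula. Each factor has the form $I+\zeta E_{ij}$, where $E_{ij}$ is a matrix unit with $i\ne j$, and $\zeta$ is a constant or, up to sign, a variable. The bound $D$ does not depend on the field, and signs are irrelevant in $\mathbb F$. We pad the product so that $D\ge2m$. We take $Q=\Theta(D/\rho^2)$, with a sufficiently large constant.

Fix $a$. Whenever the $d$-th factor contains a variable of $b$, replace that variable by a new variable $\beta_d$. The $(1,3)$ entry becomes a polynomial $g_a(\beta)$ of degree at most $D$. We let $\beta=(\beta_0,\dots,\beta_{D+1})$, with some coordinates unused. For each $b$, there is a vector $\beta(b)$ such that $g_a(\beta(b))=\psi(a,b)$ for all $a$.

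Take $m'=\lceil m/2\rceil$ and $\Delta=(D+2)e$. A block is the bit representation of a vector $\beta$, so a tuple of patterns is a point $\mathbf B\in\mathbb F^{(D+2)Mr}$. Define

$$
\Phi(\mathbf B)=\sum_a\ \sum_{\text{blocks }\beta\text{ of }\mathbf B}g_a(\beta).
$$

This polynomial has degree at most $D$. Grouping the vectors $\beta(b)$ into batches of size $Mr$ expresses $\sum_{a,b}\psi(a,b)$ as a sum of $2^{m-m'}$ values of $\Phi$.

**The semi-CRF.** We specify weights, whose logarithms are the scores. Let $H=J\Delta$ and $T=5H+4$. For $0\le i\le4$, regard boundary $5t+i$ as *track* $i$ at time $t$. Every segment of nonzero weight advances the time by one step, and a frame takes $\Delta$ steps.

Segments that stay on track $0$ or on track $4$ have weight $1$ for both labels. Padding frames have no other segments of nonzero weight. In the frame of $a$, the steps are divided into groups $0,\dots,D+1$ of $e$ steps each. With $K=m+eD+1$, the additional weights are as follows:

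- In the first step of the frame, the segment from track $0$ to track $1$ has weight $1$ for both labels. So does the segment from track $3$ to track $4$ in the last step.
- In the other steps of groups $0$ and $D+1$, the weight matrix on tracks $1,2,3$ is $I$ for both labels.
- Suppose the $d$-th factor is $I+\zeta E_{ij}$. In step $l=0,\dots,e-1$ of group $d$, the weight matrix on tracks $1,2,3$ is $I+\chi\,2^{Kl}E_{ij}$. Here $\chi$ is the label if $\zeta=\beta_d$, and $\chi$ is bit $l$ of $\zeta$ if $\zeta$ is a constant.

All these segments have length at most $7$. Finally, each pattern has weight $1+2^k\varepsilon$ when it ends on track $4$ at the end of a frame, and weight $1$ elsewhere.

Appendix A.4 shows that, for small $\varepsilon$, the value $\ln Z$ reveals $\Phi(\mathbf B)$ for nearly all $\mathbf B$. Appendix A.5 completes the proof.

### 3.4 Discussions

Theorem 1 fails for $L=1$. Take two labels and the single pattern $1^k$. Let $x'_t,x_t,c_t$ be the weights of label $0$, label $1$ and the pattern at position $t$. Let $U_t,S_t,V_t$ be the total weights of the labelings of length $t$ that end in $0$, in fewer than $k$ ones, and in at least $k$ ones. With $U_0=1$, $V_0=0$ and $U_t=0$ for $t<0$,

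$$
S_t=\sum_{j=0}^{k-1}U_{t-j}\,x_{t-j+1}\cdots x_t,\qquad
V_t=c_t\,(x_tV_{t-1}+U_{t-k}\,x_{t-k+1}\cdots x_t),\qquad
U_{t+1}=x'_{t+1}(S_t+V_t).
$$

Cut the positions into intervals of length $k$. Each window above is a suffix of one interval followed by a prefix of the next. Tabulating these suffixes and prefixes gives $Z=S_T+V_T$ with $O(T)$ gates. For $L=3$ and $T\ge9k$, the same pattern needs $\Omega(Tk)$ gates.

Our results leave three questions open. We do not know whether Theorem 1 holds for $L=2$. We do not know whether decoding is hard for unrestricted algorithms on random patterns. Finally, Theorems 2 and 3 concern constant $L$, so the factor $L$ is proved necessary only for semiring programs.

## 4. Related Work

The algorithms studied here are due to Ye et al. (2009) and Cuong et al. (2014). For $L=1$, Takhanov and Kolmogorov (2013) reduced the dependence on the number of labels. They conjectured that their methods would also improve the semi-Markov algorithms. Under the conditions of Theorem 1, any improvement by a semiring program is limited to a factor depending only on the number of labels. Qian and Liu (2012) gave a decoder for nonnegative high-order weights when $L=1$. The patterns in Theorem 2 all have positive scores, so that restriction does not remove the hardness for segments.

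Backurs and Tzamos (2017) proved conditional lower bounds for the Viterbi algorithm on general hidden Markov models, where the instance is encoded in a dense transition matrix. One of their assumptions, the APSP hypothesis, has since been refuted (Alman and Vassilevska Williams, 2026). Our instances have only two or three labels, and their states arise from the patterns alone.

The closest antecedent of Theorem 1 is the method of separated monomials of Schnorr (1976), which gives a quadratic monotone lower bound for convolution. Lemma 5 is a variant of that method. The passage between semirings follows Jerrum and Snir (1982); see also Jukna (2015). The new parts are the witnesses and Lemma 4, which exclude sharing between patterns without any assumption on their structure.

Theorem 2 uses the split-and-list method of Williams (2005). It follows the approach of Abboud et al. (2016) and Abboud and Bringmann (2018), who simulated formulas by sequence alignment and regular expression matching. Theorem 3 uses low-degree self-reduction, which Ball et al. (2017) applied in fine-grained complexity. The idea of selecting from a decoded list with a known value comes from Sudan et al. (2001), and the reuse of solved random instances from Goldreich and Rothblum (2018). Our contribution in these two theorems is the encodings, which use only plain label patterns and, in Theorem 3, make the patterns exactly uniform.

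## 5. Conclusion

For a fixed label set with at least two labels, $L\ge3$ and $T\ge3kL$, semiring inference with position-dependent scores costs $\Theta(TLN)$ for every pattern set. Under the Formula-SAT hypothesis, unrestricted algorithms cannot polynomially improve on the product of the sequence length and the total pattern length. This holds in the worst case for $L\ge2$, and on random patterns for high-precision partition functions with $L\ge7$.

## Appendix A. Correctness of the Constructions

We first state and prove the two lemmas used for Theorem 1. We then verify the two reductions.

**Lemma 4** *(a) Let $A,B,A',B'$ be monomials. If $AB,A'B'\in\mathcal W_o$ and $AB',A'B\in\mathcal M_o$, then $A=A'$ or $B=B'$.*

*(b) No set of monomials distinguishes two different targets.*

**Lemma 5** *If a gate of a sum-product circuit has monomial set $\mathcal M_o$, then there are at least $|\mathcal W_o|-1$ addition gates $g$ such that $\mathrm{Mon}(g)$ distinguishes $o$.*

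### A.1 Proof of Lemma 4

Let $\nu(\cdot)$ count the nonzero labels in a monomial or a pattern.

(a) Let $o=(\mathbf z,v)$. Each of $\nu(AB')$ and $\nu(A'B)$ is at least $\nu(\mathbf z)$, and their sum is $2\nu(\mathbf z)$. Hence $AB'$ is clean. Its segments come from the two witnesses, so it follows a route whose switch is one of theirs. A clean segmentation is determined by its route. Thus $AB'$ equals $AB$ or $A'B'$, which gives $B=B'$ or $A=A'$.

(b) Suppose $\mathcal A$ distinguishes $o=(\mathbf z,v)$ using $B$, and distinguishes $\tilde o=(\tilde{\mathbf z},\tilde v)$ using $\tilde B$. Choose distinct $A,A'\in\mathcal A$ with $AB,A'B\in\mathcal W_o$. Choose $\tilde A\in\mathcal A$ with $\tilde A\tilde B\in\mathcal W_{\tilde o}$.

*The segmentations $A\tilde B$ and $A'\tilde B$ are clean for $\tilde o$.* Since $\tilde AB\in\mathcal M_o$ and witnesses are clean, we have $\nu(\tilde A)\ge\nu(A)=\nu(A')$. So $A\tilde B$ and $A'\tilde B$, which belong to $\mathcal M_{\tilde o}$, have at most $\nu(\tilde A\tilde B)=\nu(\tilde{\mathbf z})$ nonzero labels.

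*Their routes are those of $AB$ and $A'B$.* Let $\pi$ and $\pi'$ be the routes of $AB$ and $A'B$. By (W1), their switches differ, so neither switch lies in the common factor $B$. The segmentation $A\tilde B$ is made of segments of routes and contains the switch of $\pi$. Its route is therefore $\pi$. Likewise, the route of $A'\tilde B$ is $\pi'$.

*The labels of $AB$ and $A\tilde B$ agree up to the switch.* By (W1), we may assume that $\pi'$ has $\sigma>0$ more segments than $\pi$ up to $v$. Both routes visit the fast boundaries $v$ and $\tilde v$, and they coincide after the earlier one. So the difference up to $\tilde v$ is also $\sigma$. Let $y,y',\tilde y,\tilde y'$ be the label sequences of $AB,A'B,A\tilde B,A'\tilde B$, extended by zeros at nonpositive indices. Since all four segmentations are clean,

$$y'_i=y_{i-\sigma},\qquad \tilde y'_i=\tilde y_{i-\sigma}.$$

Let the switch be segment number $\iota$ of $\pi$. We prove $y_i=\tilde y_i$ for $i\le\iota$ by induction on $i$. If segment $i$ of $\pi$ belongs to $A$, this is immediate. Otherwise, its two labelings belong to $B$ and to $\tilde B$. It then joins consecutive slow boundaries and also lies on $\pi'$, where it has the same index $i$. Therefore

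$$y_i=y'_i=y_{i-\sigma}=\tilde y_{i-\sigma}=\tilde y'_i=\tilde y_i .$$

*The targets are equal.* In $y$ and $\tilde y$, the occurrences of $\mathbf z$ and $\tilde{\mathbf z}$ begin at the first nonzero label. By (W2) and the previous step, they begin at the same index, which is at most $\iota$. The occurrence of $\tilde{\mathbf z}$ ends at a fast boundary, so it includes segment $\iota$. By (W2) again, $\tilde{\mathbf z}$ begins with a prefix owned by $\mathbf z$. Thus $\mathbf z$ comes no later than $\tilde{\mathbf z}$ in the order on $\mathcal Z$.

Exchanging the roles of the targets gives $\mathbf z=\tilde{\mathbf z}$. The two occurrences now have the same start and the same length on $\pi$, so $v=\tilde v$. $\blacksquare$

### A.2 Proof of Lemma 5

We build a tree whose nodes are triples $(g,B,\mathcal S)$ satisfying

$$B\,\mathrm{Mon}(g)\subseteq\mathcal M_o,\qquad \emptyset\ne\mathcal S\subseteq\mathrm{Mon}(g),\qquad B\mathcal S\subseteq\mathcal W_o .$$

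The root consists of the given gate, $B=1$ and $\mathcal S=\mathcal W_o$. A node with $|\mathcal S|=1$ is a leaf. At any other node, $g$ is not an input, and there are two cases.

If $g=g_1\times g_2$, factor each member of $\mathcal S$ as $A_1A_2$ with $A_i\in\mathrm{Mon}(g_i)$. By Lemma 4(a), any two of these pairs agree in one coordinate. Since the pairs are distinct, they must all agree in the same coordinate. If the common factor is $A_2$, the node gets the single child $(g_1,BA_2,\mathcal S/A_2)$. The other case is symmetric.

If $g=g_1+g_2$, the children are $(g_1,B,\mathcal S\cap\mathrm{Mon}(g_1))$ and $(g_2,B,\mathcal S\setminus\mathrm{Mon}(g_1))$. We omit a child whose set is empty.

The tree has $|\mathcal W_o|$ leaves, and hence $|\mathcal W_o|-1$ nodes with two children. The gate of each such node is an addition whose monomial set distinguishes $o$. It remains to show that these gates are distinct.

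Suppose $(g,B,\mathcal S)$ and $(g,B',\mathcal S')$ are two such nodes. Neither is an ancestor of the other, because the circuit is acyclic. Choose $A\in\mathcal S$ and $A'\in\mathcal S'$ with $A\ne A'$. Lemma 4(a) gives $B=B'$.

Let $(g_1+g_2,B_0,\mathcal S_0)$ be the lowest common ancestor. We may assume that the first node is on its $g_1$ side. Following the tree down to the first node gives $(B/B_0)\,\mathrm{Mon}(g)\subseteq\mathrm{Mon}(g_1)$, so $(B/B_0)A'\in\mathrm{Mon}(g_1)$. Following it down to the second node gives $(B/B_0)A'\in\mathcal S_0\setminus\mathrm{Mon}(g_1)$. This is a contradiction. $\blacksquare$

### A.3 Proof of Theorem 2

**Lemma 6** *Let $\varphi$ have size $d$, and start $\Pi(\varphi,c)$ with a value $x$ outside the open interval $(c,c+d)$. The final value can be $x$. The only other possibility is to go from $x=c$ to $c+d$, and this is possible exactly when $\varphi$ is true.*

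**Proof.** We use induction on $\varphi$. The claim is clear for a literal. If $x\ne c$, no Step applies and no Test aborts. So let $x=c$.

For a conjunction, the first subprogram ends at $c$, or possibly at $c+d_1$ if $\varphi_1$ is true. The second can move only from $c+d_1$ to $c+d$, and can do so exactly when $\varphi_2$ is true. The Test removes the value $c+d_1$.

For a disjunction, the possible values after the first displayed Test are $c$ and, if $\varphi_1$ is true, $c+d$. The value $c+d$ never changes afterwards. From $c$, the second Free reaches any value in $[c,c+d_1]$. The last subprogram then reaches $c+d$ exactly when $\varphi_2$ is true. The final Test removes the intermediate values. $\blacksquare$

**Part (a).** Consider an occurrence made of allowed segments. Label $1$ never covers the last position of a header or a cell. So the initial $s+2$ ones of the pattern must fill the beginning of a header, and the occurrence starts at the beginning of a frame.

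Let $x$ count the length-two segments used so far in the occurrence. As long as $x\le s$, the leading $1$ of a pattern cell starts at position $x$ of the corresponding cell of the sequence. In a cell $\mathrm{Step}(c,\lambda)$, the count can increase exactly when $x=c$ and $\lambda$ is true. Since $c<s$, this preserves $x\le s$. A cell $\mathrm{Test}(c,c')$ can be passed exactly when $x\notin(c,c')$. The last exit cell requires $x=s$.

The occurrence therefore executes $\Pi(\varphi,0)$ on $r$ successive pairs $(a,b)$, and takes the register from $0$ to $s$. By Lemma 6, one of these pairs satisfies $\varphi$.

Conversely, suppose $\varphi(a,b)$ is true. Align the block of $b$ with the frame of $a$. Keep $x=0$ before this frame, move to $x=s$ inside it, and keep $x=s$ afterwards. The padding frames leave room for the whole occurrence.

Give score $0$ to allowed segments, $-(T+1)$ to forbidden segments, and $1$ to each pattern. At most one pattern occurs at each boundary, so a segmentation with a forbidden segment has negative score. Positions outside an occurrence can be filled with zeros. Hence the best score is at least $1$ if $\varphi$ is satisfiable, and is $0$ otherwise. The score of a decoded segmentation can be found in linear time by dictionary matching. By (3), a polynomial improvement for decoding would decide satisfiability in time $2^{(1-\gamma)m}s^{O(1)}$.

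For the partition function, multiply all scores by $4T$. There are at most $(n+1)^T\le4^T$ segmentations. So $\ln Z\ge4T$ in the satisfiable case and $\ln Z<2T$ otherwise, and an estimate within $T$ separates the cases.

**Part (b).** Insert a *spacer* position between consecutive positions and at both ends. An original position allows label $0$, and allows label $1$ if it allowed a length-one segment with that label. A spacer allows the new label $2$, and allows label $1$ if it lies inside an allowed length-two segment. Replace each pattern $z_1\cdots z_k$ by $2z_12z_2\cdots2z_k2$.

In an occurrence that uses only allowed labels, every segment with label $2$ is a single spacer. Allowed length-two segments of the original instance do not overlap. So every other segment of the occurrence has length one or three, and corresponds to an allowed segment of the original instance. The converse correspondence is immediate, and the remaining positions can be filled with alternating labels $0$ and $2$.

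Give each position score $0$ for an allowed label and $-(T+1)$ otherwise, where $T$ is the new length. The argument of part (a) now applies. $\blacksquare$

### A.4 Recovering the Polynomial from the Partition Function

**Lemma 7** *The weights of Section 3.3 can be approximated by scores with $p=s^{O(1)}$ bits so that the following holds. If the $Mr$ blocks of $\mathbf B$ are distinct, then $\Phi(\mathbf B)$ can be computed in time $Ts^{O(1)}$ from an estimate of $\ln Z$ within $2^{-p}$.*

**Proof.** A segmentation of nonzero weight stays on track $0$, crosses to track $4$ within one frame, and stays there. Let $G_i(\beta)$ be the total weight of the crossings in frame $i$ whose labels spell $\beta$. This is zero in a padding frame.

In the frame of $a$, the identity $E_{ij}^2=0$ shows that $G_i(\beta)$ is the $(1,3)$ entry of the matrix product defining $g_a(\beta)$, evaluated over the integers. In this evaluation, a field element with bits $\chi_l$ is replaced by $\sum_l\chi_lX^l$ at $X=2^K$. In particular, $G_i(\beta)\le G:=2^{KeD}$.

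Put $\hat\Phi=\sum_i\sum_\beta G_i(\beta)$, where $\beta$ ranges over the blocks of $\mathbf B$. As a polynomial in $X$, this sum has nonnegative integer coefficients, each at most $2^m(1+e)^D<2^K$. They can therefore be read from the integer $\hat\Phi$. Reducing modulo $2$ and modulo the defining polynomial of $\mathbb F$ gives $\Phi(\mathbf B)$. It remains to recover $\hat\Phi$.

Expanding the pattern weights $1+2^k\varepsilon$ gives

$$Z=\sum_{\mathcal U}(2^k\varepsilon)^{|\mathcal U|}\,W(\mathcal U).$$

Here $\mathcal U$ ranges over sets of pairs (pattern, frame $j$) with $r\le j\le J$. The quantity $W(\mathcal U)$ is the total segment weight of the segmentations in which each listed pattern ends on track $4$ at the end of its listed frame.

Since the blocks are distinct, $W(\mathcal U)=0$ if two listed occurrences overlap. Otherwise, they fix $k|\mathcal U|$ of the $H$ labels, so $W(\mathcal U)\le2^{H-k|\mathcal U|}JG$. Take $\varepsilon=1/(8J^3M^2G)$. The terms with $|\mathcal U|\ge2$ then contribute at most

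$$2^HJG\sum_{d\ge2}(MJ\varepsilon)^d\le2^H\varepsilon/4.$$

Let $\bar G_i$ be the average of $G_i$ over all label strings of length $\Delta$. We have $W(\emptyset)=2^H\sum_i\bar G_i$. For a single pattern with blocks $\beta^1,\dots,\beta^r$ that ends at frame $j$, the crossing takes place before or inside the occurrence. Hence

$$W=2^{H-k}\Bigl(\sum_{i\le j-r}\bar G_i+\sum_{l=1}^rG_{j-r+l}(\beta^l)\Bigr).$$

As $j$ varies, each block meets each non-padding frame exactly once. Therefore

$$
\bigl|\,2^{-H}Z-C_0-\varepsilon(C_1+\hat\Phi)\,\bigr|\le\varepsilon/4,\qquad C_0=\sum_i\bar G_i,\qquad C_1=M\sum_{j=r}^J\sum_{i\le j-r}\bar G_i .
$$

Each $\bar G_i$ is obtained by multiplying the label-averaged weight matrices of its frame. So $C_0$ and $C_1$ can be computed in time $Ts^{O(1)}$. An estimate of $2^{-H}Z$ within $\varepsilon/8$ now determines the integer $\hat\Phi$.

Finally, $2^{-H}Z\le2JG$, so a relative error of $2^{-s^{O(1)}}$ suffices. Rounding the finite scores to within $\delta$ changes $\ln Z$ by at most $T(M+1)\delta$. A weight of zero can be replaced by a negative score of magnitude $(Ts)^{O(1)}$, which makes the total contribution of the segmentations using it negligible at this accuracy. Thus $p=s^{O(1)}$ bits are enough. $\blacksquare$

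### A.5 Proof of Theorem 3

Suppose the algorithm exists. A uniform tuple has two equal blocks with probability at most $(Mr)^22^{-\Delta}$, which is below $\rho/2$ for large $m$. By Lemma 7, we can compute $\Phi$ on a set $\mathcal G$ of density at least $\rho/2$, in time $2^{(1-\gamma)m'}s^{O(1)}$ per point. Taking the median of repeated runs reduces the error probability on $\mathcal G$ to $1/(100Q)$.

We use the list decoding theorem of Guruswami and Sudan (1999). Given $n_0$ points of $\mathbb F^2$ with distinct first coordinates and an integer $t>\sqrt{dn_0}$, all polynomials of degree at most $d$ passing through at least $t$ of the points can be found in time polynomial in $Q$.

Let $\mathbf B$ be an arbitrary point, and suppose we know $\Phi(\mathbf B^*)$ for a uniform point $\mathbf B^*$. Choose $\tau^*\in\mathbb F\setminus\{0\}$ uniformly. Then choose a curve

$$\mathbf C(\tau)=\mathbf B+\tau\mathbf U+\tau^2\mathbf V$$

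uniformly subject to $\mathbf C(\tau^*)=\mathbf B^*$. Averaged over $\mathbf B^*$, the variables $\mathbf U,\mathbf V,\tau^*$ are independent and uniform. In particular, the points $\mathbf C(\tau)$ with $\tau\ne0$ are uniform and pairwise independent.

Run the procedure for $\Phi$ at these $Q-1$ points. By Chebyshev's inequality, at least $\rho(Q-1)/4$ of them lie in $\mathcal G$, except with probability $O(1/(\rho Q))$. List all polynomials of degree at most $2D$ that agree with at least this many answers. Our choice of $Q$ permits list decoding at this agreement. Except with probability $1/100+O(1/(\rho Q))$, the list contains $\Phi\circ\mathbf C$.

Two listed polynomials agree in at most $2D$ places, so inclusion-exclusion bounds the size of the list by $8/\rho$. The list is independent of $\tau^*$. Hence the probability that an incorrect member takes the value $\Phi(\mathbf B^*)$ at $\tau^*$ is at most $16D/(\rho(Q-1))$. We select the member with this value and evaluate it at $0$. When the constant in $Q=\Theta(D/\rho^2)$ is large enough, the result is $\Phi(\mathbf B)$ with probability at least $9/10$.

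Now draw $O(m)$ independent points $\mathbf B^*$ once, and evaluate $\Phi$ on them directly in time $2^{m'}s^{O(1)}$. For each of the $2^{m-m'}$ batches, apply the method above with every $\mathbf B^*$ and take the majority answer. By the Chernoff bound and a union bound, all batches are evaluated correctly with probability at least $9/10$.

Adding the answers gives $\sum_{a,b}\psi(a,b)$, which decides satisfiability with bounded error. The total time is

$$\bigl(2^{m'}+2^{m-m'}\,2^{(1-\gamma)m'}\bigr)s^{O(1)}\le2^{(1-\gamma/2)m}s^{O(1)}.$$

This contradicts the hypothesis. $\blacksquare$

## Appendix B. An Example of the Witnesses

Let $L=3$, $\mathcal Z=\{111\}$ and $v=11$. Then $q=1$, and the pattern owns all three of its prefixes. The fast boundaries up to $v$ are $2,5,8,11$. Table 3 lists a choice of the four witnesses. After boundary $11$, they all continue along the same route with label $0$.

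| $(j,i)$ | Boundaries up to 11 | Switch | Labels |
|---|---|---|---|
| $(0,0)$ | 0, 1, 3, 4, 6, 7, 9, 10, 11 | $10\to11$ | 00000111 |
| $(1,0)$ | 0, 1, 3, 4, 6, 7, 8, 11 | $7\to8$ | 0000111 |
| $(2,0)$ | 0, 1, 3, 4, 5, 8, 11 | $4\to5$ | 000111 |
| $(2,1)$ | 0, 1, 3, 5, 8, 11 | $3\to5$ | 00111 |

*Table 3: Witnesses for the target $(111,11)$.*

The four label sequences are shifts of one another, which is the property used in Lemma 4(b). By Lemma 5, three additions of the differentiated circuit are charged to this target. None of them is charged to any other target.
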